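# A Lower Bound on the Length of LIME Explanations for Text Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** LIME explains a prediction on a document by a short list of signed words. The known guarantees concern a variant that reports all $d$ words, whereas the actual method selects $K$ words and fits its surrogate model on these alone. We determine how far the guarantees extend to it. For a linear model with Gaussian weights on normalized TF-IDF, a fixed bandwidth, and a document with no dominant word, we prove that $K$ must be at least of order $\sqrt{d/\log d}$. Below this length, all displayed coefficients take the sign of the prediction, whichever words are selected. In particular, the default ten-word explanation gets all its signs right with probability tending to $2^{-10}$. The bound is sharp, and we compute the limiting probabilities at the threshold. We also find the exact worst-case threshold, treat decision trees and logistic regression, and show that one additional regressor removes the problem.

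## 1 Introduction

Text classifiers rely on thousands of words, and nobody wants to read thousands of coefficients. Interpretability methods therefore report a few words, each marked as evidence for or against the prediction. The signs matter at least as much as the words: a user who sees ten words in favor of a diagnosis and none against will conclude that the case is clear.

LIME (Ribeiro et al., 2016) is a standard way to produce such a list. Given a model $f$ and a document $\xi$, it proceeds as follows:

1. delete random sets of words from $\xi$ and query $f$ on the results;
2. weight each perturbed document by its proximity to $\xi$;
3. select $K$ words, with $K=10$ by default;
4. regress the responses on the presence of these $K$ words, and display the coefficients.

Mardaoui and Garreau (2021) analyzed this procedure with step 3 switched off. They found that it behaves well on simple decision trees, and that for a linear model each word receives approximately a constant times its weight times its TF-IDF. They name the absence of feature selection as the only difference from the default implementation. One might expect this restriction to be harmless, with selection merely shortening the list. We show that it cannot be removed.

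**Contributions.** Let $d$ be the number of distinct words in $\xi$.

- For the Gaussian linear models used in the experiments of Mardaoui and Garreau, and documents with no dominant word, we prove that **no selection rule can display evidence against the prediction when $K\ll\sqrt{d/\log d}$**. For fixed $K$, this already happens with $n\gg\log d$ perturbed samples.
- We show that **this bound is sharp**. Above it, the default rule recovers the correct coefficients. Below it, **its signs are no better than coin flips**. We compute the limiting probabilities in between.
- In the worst case, we find that **about half of the words must be displayed**, and we give the exact threshold. With default settings, all ten signs can be wrong on a document of 26 distinct words.
- We show that **the failure extends to decision trees, Lipschitz models and logistic regression**, and that **one additional regressor repairs it** for every model.

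Along the way, we prove the formula for linear models without selection, with an error bound that is uniform in the bandwidth. Its large-bandwidth constant is $8/5$, where an approximate computation had given $1.36$.

**Related work.** Our starting point is Mardaoui and Garreau (2021), whose setting we adopt and who computed the second moments of the interpretable features. Their results were used to compare LIME with Anchors (Lopardo and Garreau, 2022) and extended to attention models (Lopardo et al., 2024). Garreau and von Luxburg (2020) treat tabular data, and Tan et al. (2023) study convergence under other sampling schemes. These analyses concern the regression on all features.

Feature selection in LIME has mostly been studied as a source of randomness. Zhang et al. (2019) observe that the selected features vary between runs. Zhou et al. (2021) and Goldwasser and Hooker (2024) stabilize them by testing, and Karakaya and Ercetin (2026) bound the number of queries needed to recover a sparse support. Liu et al. (2026) address the dilution of word attributions in long contexts. The effect studied here is a bias, which persists with infinitely many samples and with the right words selected. Its mechanism is the classical omitted-variable formula (Cochran, 1938). To our knowledge, its consequences for LIME have not been analyzed before.

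## 2 LIME for text data, with feature selection

We write $\|\cdot\|$ for the Euclidean norm and $G$ for a standard Gaussian variable. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.1 TF-IDF transform

Let $\xi$ have $d\geq4$ distinct words. Its normalized TF-IDF, restricted to these words, is a unit vector $\phi\in(0,1]^d$. We measure the weight of the heaviest word by
$$\delta:=\max_j\phi_j^2\in[1/d,1].$$
A sequence of documents is *balanced* if $\delta=O(1/d)$, and a document is *flat* if $\delta=1/d$.

A perturbed document is described by $z\in\{0,1\}^d$, where $z_j=1$ if word $j$ is kept. Its normalized TF-IDF is $\Phi(z):=\phi\odot z/\|\phi\odot z\|$, with $\odot$ the coordinatewise product and $\Phi(0):=0$. The response is $F(z):=f(\Phi(z))$.

### 2.2 Sampling and weights

LIME draws $s$ uniformly in $\{1,\dots,d\}$ and deletes a uniform set of $s$ words. Let $q:=s/d$, and let $p:=1-q$ be the fraction of words kept. The sample receives the weight
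$$\pi:=\exp\left(-\frac{(1-\sqrt p)^2}{2\nu^2}\right),$$
where the bandwidth $\nu\in(0,\infty]$ is $0.25$ by default. We write $\mathsf E[X]:=\mathbb E[\pi X]/\mathbb E[\pi]$ for weighted averages over $z$, and $\mathsf{Var}$, $\mathsf{Cov}$ accordingly.

**Definition 1 (The constants $\tau$, $\kappa$, $\gamma$).** Set $A:=\mathsf E[z_1(1-z_2)]$ and
$$\tau:=\frac{A}{\mathsf{Cov}(z_1,z_2)},\qquad \kappa:=\frac{\mathsf E[q\sqrt p]}{\mathsf E[pq]},\qquad \gamma:=\frac{\mathsf{Cov}(p,\sqrt p)}{\mathsf{Var}(p)}.$$

These constants depend only on $d$ and $\nu$. We assume throughout that
$$d\min(\nu,1)\geq C_0,\tag{H}$$
where $C_0$ is the absolute constant of Lemma 1 in the supplementary material. Then $\tau$ is positive and of order $\max(1,1/\nu)$, while $\kappa$ and $\gamma$ are positive and of order one. Propositions 1, 2 and 4 need only $0<\tau<\infty$.

For fixed $\nu$, the triple $(\tau,\kappa,\gamma)$ converges as $d\to\infty$. The limit is $(2,8/5,4/5)$ for $\nu=\infty$ and about $(4.0,1.31,0.65)$ for $\nu=0.25$. Values quoted for the default bandwidth are numerical evaluations of the definitions, and no proof depends on them.

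### 2.3 Surrogate model

Given $n$ independent samples $z^{(i)}$ with weights $\pi_i$, and a set $J$ of $K$ words with $1\le K<d$, LIME displays the vector $\hat\beta^J_n\in\mathbb R^J$ obtained from
$$\min_{b_0,\,b}\ \sum_{i=1}^n\pi_i\Bigl(F(z^{(i)})-b_0-\sum_{j\in J}b_jz^{(i)}_j\Bigr)^2+\|b\|^2 .$$
As $n\to\infty$, it converges to the vector $\beta^J$ of least-squares slopes of $F$ on $(z_j)_{j\in J}$ under $\mathsf E$. We write $\beta\in\mathbb R^d$ for the slopes on all words. This is the vector studied by Mardaoui and Garreau.

Ribeiro et al. choose $J$ along the Lasso path, as a proxy for the best $K$-sparse fit. The reference implementation (`github.com/marcotcr/lime`) uses forward selection when $K\leq6$. Otherwise, and in particular by default, it uses the *highest-weights rule*: fit on all words and keep the $K$ coefficients largest in absolute value. Barring ties, as $n\to\infty$ this rule returns
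$$J^\star:=\text{the indices of the $K$ largest }|\beta_j|.$$
In every case, **the displayed values come from a new fit on $J$.**

## 3 Main results

We first compute $\beta^J$ (Section 3.1). We then state the lower bound (Section 3.2) and show that it is attained (Section 3.3). All proofs are in the supplementary material.

### 3.1 Expression of $\beta^J$

**Proposition 1 (Expression of $\beta^J$).** *For every model, every set $J$ of $K$ words and every $j\in J$,*
$$\beta^J_j=\beta_j+\frac1{K+\tau}\sum_{k\notin J}\beta_k.\tag{1}$$

Since the number of deletions is random, the presence of one word indicates that many others are present too. A displayed word is then credited with a share of their joint effect. Crucially, **this share does not shrink as the document grows**: with default settings it tends to about $1/14$. If the features were uncorrelated, the second term in Eq. (1) would be absent.

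The same observation suggests a repair.

**Proposition 2 (One more regressor).** *In the least-squares regression of $F$ on a constant, $(z_j)_{j\in J}$ and $\sum_{k\notin J}z_k$ under $\mathsf E$, the coefficient of $z_j$ is exactly $\beta_j$.*

### 3.2 Lower bound

A *Gaussian linear model* is $f(\zeta)=\lambda\cdot\zeta$ with $\lambda_1,\dots,\lambda_d$ independent standard Gaussians. The prediction $y:=\lambda\cdot\phi$ is then standard Gaussian, and word $j$ contributes $\lambda_j\phi_j$ to it.

**Theorem 1 (Lower bound for every selection rule).** *Consider a Gaussian linear model and any document. With probability at least $1-5/d$, for all sets $J$ of $K$ words and all $j\in J$,*
$$\Bigl|\beta^J_j-\frac{\gamma y}{K+\tau}\Bigr|\leq C\sqrt{\delta\log d}.\tag{2}$$
*Consequently, with probability at least $1-C(K+\tau)\sqrt{\delta\log d}$, every coefficient of every $K$-word explanation has the sign of $y$.*

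The main term in Eq. (2) depends neither on the word nor on the selected set. On balanced documents, displaying a single coefficient against the prediction with non-vanishing probability thus requires
$$K+1/\nu\ \gtrsim\ \sqrt{d/\log d}.$$
Below this length, **a word that opposes the prediction is either left out or shown as supporting it.** This covers the Lasso path, forward selection, the exact best $K$-sparse fit, and rules that know $\lambda$.

Few samples are needed for the effect to appear.

**Corollary 1 (Finite samples).** *Consider a Gaussian linear model and fix $\nu$. Let $d\to\infty$ with $K\sqrt{\delta\log d}\to0$ and $n/(K^3\log d)\to\infty$. Then, in probability,*
$$\max_{|J|=K}\ \max_{j\in J}\ \bigl|(K+\tau)\hat\beta^J_{n,j}-\gamma y\bigr|\longrightarrow0 .$$

Because of the maximum over $J$, the selection may use the same samples as the fit.

### 3.3 Sharpness of the bound

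We now turn to the highest-weights rule, with $n=\infty$. We call a displayed sign *wrong* if it differs from that of $\lambda_j$. In the setting below, $\beta_j$ has the sign of $\lambda_j$ for all $j\in J^\star$ with high probability. The errors are therefore caused by the second fit alone.

**Theorem 2 (The highest-weights rule).** *Consider Gaussian linear models on balanced documents with $d\to\infty$. Let $K\leq d^{\theta}$ for a fixed $\theta<1$, let $\nu$ possibly depend on $d$, and set $L:=(K+\tau)\sqrt{\log d/d}$.*

*(i) If $L\to\infty$, then, in probability,*
$$\max_{j\in J^\star}\Bigl|\frac{\beta^{J^\star}_j}{\kappa\lambda_j\phi_j}-1\Bigr|\longrightarrow0 .$$

*(ii) If $L\to0$ and $K$ is fixed, then the number of wrong signs converges in law to $\mathrm{Binomial}(K,1/2)$. If $L\to0$ and $K\to\infty$, then the fraction of wrong signs converges to $1/2$ in probability.*

Thus **the guarantee for linear models survives feature selection above the length $\sqrt{d/\log d}$ and is lost below it.** With the default $K$ and $\nu$, the probability that all ten signs are right tends to $2^{-10}$. On flat documents we can also describe the transition.

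**Theorem 3 (The critical window).** *Consider Gaussian linear models on flat documents. Fix $\nu$, let $K\sqrt{\log d/d}\to\ell\in(0,\infty)$, and set $x:=\ell\lim_{d\to\infty}\kappa/\gamma$. Then*
$$\mathbb P\bigl(\beta^{J^\star}\text{ has no wrong sign}\bigr)\longrightarrow\mathbb P(|G|<x),$$
$$\mathbb P\bigl(y\beta^J_j<0\text{ for some }|J|=K\text{ and }j\in J\bigr)\longrightarrow\mathbb P\bigl(|G|<(1+\sqrt2)x\bigr).$$

The second limit is the exact form of Theorem 1 at the threshold. For $\nu=\infty$ we have $x=2\ell$.

### 3.4 Sketch of the proof

By Eq. (1), we must control both the individual $\beta_j$ and their sum. An error of order $1/d$ on each coefficient says nothing useful about the sum, so two estimates are needed.

**Proposition 3 (Linear models without selection).** *There are vectors $r_0,\dots,r_d$, depending only on $\phi$ and $\nu$, such that for every $f(\zeta)=\lambda\cdot\zeta$,*
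$$\beta_j=\kappa\lambda_j\phi_j+\lambda\cdot r_j\quad(1\le j\le d),\qquad \sum_{j=1}^d\beta_j=\gamma\,\lambda\cdot\phi+\lambda\cdot r_0 .$$
*They satisfy $\|r_j\|\leq C\delta$ for $j\geq1$ and $\|r_0\|\leq C\sqrt{\delta\tau}$.*

The first estimate comes from exchanging one kept word with one deleted word, which barely changes the TF-IDF normalization. The second comes from conditioning on the number of deletions. On a balanced document, the largest $|\beta_j|$ are of order $\sqrt{\log d/d}$, while the sum of all coefficients is close to $\gamma y$. The two terms of Eq. (1) are therefore comparable when $K+\tau$ is of order $\sqrt{d/\log d}$. For Theorems 2 and 3, we also show that the remainders hardly affect which words are selected.

Proposition 3 is a rigorous version of the rule $\beta_j\approx1.36\,\lambda_j\phi_j$ of Mardaoui and Garreau. They obtained $1.36$ for $\nu=\infty$ by moving an expectation inside a square root, and the true limit there is $8/5$. At the default bandwidth $\kappa$ is close to $1.31$, which accounts for the good agreement in their experiments.

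## 4 Feature selection for other simple models

In this section we show that the failure depends neither on random weights nor on linearity.

### 4.1 Decision trees

We begin with sums of depth-one trees, $F(z)=\sum_jb_jz_j$. Without selection, LIME explains them perfectly: $\beta=b$. They turn out to be the worst case for the highest-weights rule.

**Proposition 4 (Exact worst-case threshold).** *Fix any document.*

*(i) If $d\leq2K+\tau$, then $\beta_j\beta^{J^\star}_j\geq0$ for every model and every $j\in J^\star$.*

*(ii) If $d>2K+\tau$, then some sum of depth-one trees has $\beta_j\beta_j^{J^\star}<0$ for all $j\in J^\star$. If $d>3K+2\tau$, one can have $\beta_j^{J^\star}=-\beta_j\neq0$ for all $j\in J^\star$.*

For $K=10$, the condition $d>2K+\tau$ first holds at $d=23$ when $\nu=\infty$, and at $d=26$ when $\nu=0.25$. For instance, take $d=35$ and default settings, so that $\tau\approx5.0$. Give weight $-1$ to ten words and $0.9$ to the others. **LIME selects the ten words of weight $-1$ and displays each of them with a coefficient close to $+0.5$.**

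A single tree with binary outputs can also be explained backwards. Consider
$$F(z)=(1-z_1\cdots z_K)\,z_{K+1}\cdots z_d,\tag{3}$$
a tree with $d$ internal nodes. It is non-increasing in each of the first $K$ words, and deleting any one of them from $\xi$ changes the prediction from $0$ to $1$.

**Proposition 5 (A single tree).** *Fix $\nu$ and $K$ such that $K\lim_{d\to\infty}\mathsf E[q]>1$. For all large $d$, the tree (3) has $J^\star=\{1,\dots,K\}$ and $\beta_j<0<\beta^{J^\star}_j$ for all $j\in J^\star$.*

At the default bandwidth $\mathsf E[q]$ tends to about $0.295$, so the default $K=10$ is covered. The coefficients in this example are of order $d^{-2}$, and the statement concerns the large-sample limit.

### 4.2 Lipschitz and logistic models

Write $\|X\|_{\psi_2}:=\inf\{M>0:\mathbb E\,e^{X^2/M^2}\leq2\}$ for the sub-Gaussian norm. For any model, set
$$\mu_K:=\frac{\tau}{K+\tau}\cdot\frac{\mathsf{Cov}(p,F)}{A}.$$
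This number only records how the response varies with the *number* of words kept.

**Proposition 6 (Lipschitz models).** *If $f$ is $\Lambda$-Lipschitz on the unit sphere, then $|\beta^J_j-\mu_K|\leq C\Lambda\sqrt\delta$ for all $|J|=K$ and $j\in J$. If $f$ is random and $\|f(\zeta)-f(\zeta')\|_{\psi_2}\leq\Lambda\|\zeta-\zeta'\|$ for all unit vectors $\zeta,\zeta'$, then the same holds with the bound $C\Lambda\sqrt{\delta\log d}$, with probability at least $1-1/d$.*

In other words, when no word dominates, **all displayed words receive nearly the same coefficient.** Since LIME is usually applied to class probabilities, the following case is of particular interest.

**Corollary 2 (Logistic regression).** *Let $f(\zeta)=(1+e^{-\lambda\cdot\zeta})^{-1}$ with independent standard Gaussian weights. Fix $K$ and $\nu$, and let $d\to\infty$ with $\delta\log d\to0$. With probability tending to one, every coefficient of every $K$-word explanation has the sign of $\lambda\cdot\phi$, that is, supports the predicted class.*

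## 5 Conclusion

We have determined how far the guarantees for LIME on text extend to feature selection. At a fixed bandwidth, the number of words to display is of order $\sqrt{d/\log d}$ for Gaussian linear models on balanced documents, and $(d-\tau)/2$ in the worst case. Shorter explanations can reverse the role of the most influential words. To avoid this, it suffices to report the coefficients of the full fit, or to add the number of remaining unselected words as a regressor.

The effect is small when the omitted coefficients have a small sum compared with the displayed ones, as may happen for sparse models or for documents dominated by a few words. Our study is theoretical. Measuring the effect on trained classifiers is a natural next step, and Eq. (1) allows this from a single run without selection.

---

# Supplementary material

## Organization of the supplementary material

Section A studies the covariance matrix and proves Propositions 1 and 2. Section B studies $\beta$ and proves Proposition 3. Section C proves Theorem 1 and Corollary 1, and Section D proves Theorems 2 and 3. Section E contains the proofs for Section 4.

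**Notation.** We set $h:=\min(\nu,1)$, $\omega_j:=\phi_j^2$, $W:=\sum_j\omega_jz_j$ and $B:=\sum_j\beta_j$. The vectors $e_j$ form the canonical basis and $\mathbf 1$ is the all-ones vector. The symbol $\asymp$ means equality up to absolute constant factors, and "with high probability" means with probability tending to one.

Conditionally on $p$, the kept words form a uniform subset, under $\mathsf E$ as well as $\mathbb E$. The indicators of a uniform subset of given size are non-positively correlated, and $\sum_j\omega_j^2\leq\delta$. Hence
$$\mathsf E[W\mid p]=p,\qquad\mathsf{Var}(W\mid p)\leq pq\delta.\tag{4}$$

## A The study of the covariance matrix

### A.1 Computation of $\beta^J$

The $z_j$ are exchangeable under $\mathsf E$, and $\mathsf{Var}(z_1)-\mathsf{Cov}(z_1,z_2)=A$. Their covariance matrix $V$ therefore satisfies
$$V=A\bigl(I+\tau^{-1}\mathbf 1\mathbf 1^\top\bigr),\qquad A=\frac d{d-1}\mathsf E[pq],\qquad\mathsf{Var}(p)=A\Bigl(\frac1d+\frac1\tau\Bigr).\tag{5}$$
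The normal equations are $V\beta=\Gamma$ and $V_{JJ}\beta^J=\Gamma_J$, where $\Gamma_j:=\mathsf{Cov}(z_j,F)$. Subtracting two rows of the first system, and then averaging all its rows, gives
$$A(\beta_j-\beta_k)=\mathsf E[(z_j-z_k)F],\qquad B=\frac{\mathsf{Cov}(p,F)}{\mathsf{Var}(p)}.\tag{6}$$

*Proof of Proposition 1.* The rows of $V\beta=\Gamma$ indexed by $J$ give
$$V_{JJ}(\beta^J-\beta_J)=\frac A\tau\Bigl(\sum_{k\notin J}\beta_k\Bigr)\mathbf 1 .$$
The matrix $V_{JJ}$ is positive definite and $V_{JJ}\mathbf 1=(A/\tau)(K+\tau)\mathbf 1$. ∎

*Proof of Proposition 2.* Let $m$ be the mean of the omitted $\beta_k$. Define $w_k:=\beta_k-m$ for $k\notin J$ and $w_k:=0$ for $k\in J$. Then
$$F=\beta_0+\sum_{j\in J}\beta_jz_j+m\sum_{k\notin J}z_k+w\cdot z+\text{residual},$$
where $\beta_0$ is a constant and the residual is uncorrelated with every $z_j$. Since $w\cdot\mathbf 1=0$, we have $Vw=Aw$. Thus $w\cdot z$ is uncorrelated with each $z_j$ for $j\in J$, and with $\sum_{k\notin J}z_k$. The slopes $(\beta_J,m)$ therefore solve the normal equations. The solution is unique because $V$ is positive definite. ∎

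### A.2 Control of the constants

Write $\mathsf E'[g(p)]:=\mathsf E[pq\,g(p)]/\mathsf E[pq]$. This is a law on $\{1/d,\dots,1-1/d\}$, and $\kappa=\mathsf E'[p^{-1/2}]$.

**Lemma 1 (Control of the constants).** *We have $\mathsf E'[p^{-3/2}]\leq16$, $1\leq\kappa\leq16$ and $1/2\leq\gamma\leq2$. There is an absolute constant $C_0$ such that, if $hd\geq C_0$, then*
$$\mathbb E[\pi]\geq h/4,\qquad\mathsf E[q^2]\leq Ch^2,\qquad\mathsf{Var}(p)\asymp h^2,\qquad A\asymp h,\qquad\tau\asymp1/h,$$
*and $\mathsf E[q^ap^{-1/2}\mathbb 1_{p>0}]\leq Ch^a$ for $a\in\{1/2,3/2\}$.*

*Proof.* The weight $\pi$ is non-decreasing in $p$. By Chebyshev's association inequality, weighting by $\pi$ can only lower the mean of a non-increasing function of $p$. Thus $\mathsf E[p]\geq(d-1)/(2d)\geq1/4$ and
$$\mathsf E'[p^{-3/2}]\leq\frac{\sum_{m=1}^{d-1}(m/d)^{-1/2}}{\sum_{m=1}^{d-1}(m/d)(1-m/d)}\leq\frac{2d}{(d^2-1)/(6d)}\leq16 .$$
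The bounds on $\kappa$ follow. Those on $\gamma$ follow from
$$\mathsf{Cov}(p,\sqrt p)=\mathsf E\left[\frac{(p-\mathsf Ep)^2}{\sqrt p+\sqrt{\mathsf Ep}}\right].$$

Now let $hd\geq32$. Since $q/2\leq1-\sqrt p\leq q$, we have $e^{-q^2/(2\nu^2)}\leq\pi\leq e^{-q^2/(8\nu^2)}$. The values $s\leq hd$ give $\mathbb E[\pi]\geq e^{-1/2}\lfloor hd\rfloor/d\geq h/4$. The upper bound on $\pi$ gives $\mathbb E[\pi q^2]\leq Ch^3$, by comparison with a Gaussian integral if $\nu\leq1$ and trivially otherwise. Hence $\mathsf E[q^2]\leq Ch^2$, which implies $\mathsf{Var}(p)\leq Ch^2$ and $A\leq Ch$.

Each value of $p$ has weighted probability at most $4/(hd)$. An interval of length $h/32$ contains at most $hd/16$ such values, so it has weighted probability at most $1/4$. Applying this to the interval centered at $\mathsf Ep$ gives $\mathsf{Var}(p)\geq ch^2$. Applying it to the two ends of $[0,1]$ gives $\mathsf E[pq]\geq ch$. By Eq. (5), $1/\tau=\mathsf{Var}(p)/A-1/d\asymp h$ once $C_0$ is large enough.

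For the last claim, the event $q\leq1/2$ contributes at most $\sqrt2\,\mathsf E[q^a]\leq Ch^a$. The event $q>1/2$ contributes at most
$$\frac4{hd}e^{-1/(32\nu^2)}\sum_{m=1}^{d}(m/d)^{-1/2}\leq\frac8he^{-1/(32\nu^2)}\leq Ch^2 .\qquad∎$$

For fixed $\nu$, the weighted law of $p$ converges to the law on $[0,1]$ with density proportional to $\pi$. This gives the convergence of $A,\tau,\kappa,\gamma$. For $\nu=\infty$, direct computation gives $\tau=2d/(d-3)$, $\kappa\to6(\frac23-\frac25)=\frac85$ and $\gamma\to12(\frac25-\frac13)=\frac45$.

## B The study of $\beta$

### B.1 Exchanging two words

Fix $j\neq k$. Let $\mathsf E_{jk}$ denote $\mathsf E$ conditioned on $z_j=1$ and $z_k=0$. Under it, $p$ has the law $\mathsf E'$. Let $z'$ be $z$ with coordinates $j$ and $k$ exchanged. By Eq. (6) and exchangeability,
$$\beta_j-\beta_k=\mathsf E_{jk}[F(z)-F(z')].\tag{7}$$
Identities of this kind are known for least-squares values of cooperative games (Ruiz et al., 1998). The next lemma controls the effect of the exchange on the TF-IDF.

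**Lemma 2 (Exchanging two words).** *With $v:=\phi_je_j-\phi_ke_k$,*
$$\mathsf E_{jk}\bigl\|\Phi(z)-\Phi(z')-p^{-1/2}v\bigr\|\leq C\delta .$$

*Proof.* Let $X$ be the norm in the statement, and condition on $p=m/d$. Since $\mathsf E'[1/p]\leq16$ by Lemma 1, it suffices to bound the conditional mean of $X$ by $C\delta/p$. We always have $X\leq2+\sqrt{2\delta/p}$, which settles the case $p<\delta$. Assume from now on that $p\geq\delta$, so that $X\leq4$.

The kept words other than $j$ form a uniform subset of size $m-1$ among $d-2$ words. Each is included with probability $r=(m-1)/(d-2)$, and $|r-p|\leq1/d$. The conditional mean of $W$ is $r+(1-r)\omega_j-r\omega_k$, which is within $2\delta$ of $p$. Its conditional variance is at most $r\delta\leq2p\delta$. Therefore
$$\mathsf E_{jk}[(W-p)^2\mid p]\leq6p\delta.\tag{8}$$
In particular, the event $W<p/2$ has conditional probability at most $24\delta/p$, and it contributes at most $96\delta/p$.

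Let $W':=W-\omega_j+\omega_k$. Since $\phi\odot z=\phi\odot z'+v$,
$$\Phi(z)-\Phi(z')=W^{-1/2}v+\bigl(\sqrt{W'/W}-1\bigr)\Phi(z').$$
When $W\geq p/2$, the inequality $|\sqrt t-1|\leq|t-1|$ gives
$$X\leq\sqrt{2\delta}\,\bigl|W^{-1/2}-p^{-1/2}\bigr|+\frac{|W'-W|}W\leq\frac{2\sqrt\delta\,|W-p|}{p^{3/2}}+\frac{2\delta}p .$$
By Eq. (8), the right-hand side has conditional mean at most $C\delta/p$. ∎

### B.2 Linear models

*Proof of Proposition 3.* By linearity, $\beta_j=\lambda\cdot g_j$ for vectors $g_j$ that do not depend on $\lambda$. Define $r_j:=g_j-\kappa\phi_je_j$ and $r_0:=\sum_jg_j-\gamma\phi$.

We start with $r_0$. For $p>0$,
$$\bigl\|\Phi(z)-p^{-1/2}\phi\odot z\bigr\|=\bigl|1-\sqrt{W/p}\bigr|\leq|W-p|/p .$$
By Eq. (4), the vector $D(p):=\mathsf E[\Phi\mid p]-\sqrt p\,\phi$ thus has norm at most $\sqrt{\delta q/p}$. Also $D(0)=0$. Eq. (6) gives $r_0=\mathsf E[(p-\mathsf Ep)D(p)]/\mathsf{Var}(p)$. Using $|p-\mathsf Ep|\leq q+\mathsf Eq$ and Lemma 1,
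$$\|r_0\|\leq\frac{\sqrt\delta\ \mathsf E\bigl[(q+\mathsf Eq)\sqrt{q/p}\,\mathbb 1_{p>0}\bigr]}{\mathsf{Var}(p)}\leq C\sqrt{\delta/h}\leq C\sqrt{\delta\tau}.$$

Next, Eq. (7), Lemma 2 and $\mathsf E_{jk}[p^{-1/2}]=\kappa$ give $\|r_j-r_k\|\leq C\delta$ for all $j,k\geq1$. Moreover $\sum_{k\geq1}r_k=(\gamma-\kappa)\phi+r_0$. Averaging over $k$,
$$\|r_j\|\leq C\delta+\frac{C+C\sqrt{\delta/h}}d\leq C\delta,$$
where we used $1/h\leq d$ and $1/d\leq\delta$. ∎

## C The study of $\beta^J$

### C.1 Lower bound

*Proof of Theorem 1.* Let $\mathcal G$ be the event on which $|\lambda_j|\leq2\sqrt{\log d}$ for $1\leq j\leq d$ and $|\lambda\cdot r_j|\leq2\|r_j\|\sqrt{\log d}$ for $0\leq j\leq d$. By the Gaussian tail bound, it fails with probability at most $2(2d+1)/d^2\leq5/d$.

On $\mathcal G$, Proposition 3 gives $\|\beta\|_\infty\leq C\sqrt{\delta\log d}$. By Propositions 1 and 3,
$$\beta^J_j-\frac{\gamma y}{K+\tau}=\beta_j+\frac{\lambda\cdot r_0-\sum_{k\in J}\beta_k}{K+\tau}.\tag{9}$$
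Since $\sqrt\tau\leq K+\tau$, this proves Eq. (2). As $\gamma\geq1/2$, all coefficients then have the sign of $y$ unless $|y|\leq C(K+\tau)\sqrt{\delta\log d}$. The density of $y$ is bounded and $1/d\leq\sqrt{\delta\log d}$, so the second claim follows. ∎

### C.2 Concentration of $\hat\beta_n^J$

**Proposition 7 (Uniform concentration).** *Let $f$ be a fixed model with $\mathbb E\,e^{F(z)^2/M^2}\leq2$. Let $\eta\in(0,1)$ and $t:=\sqrt{\log(d/\eta)/n}$. There are $c_\nu,C_\nu>0$ depending only on $\nu$ such that, if $Kt\leq c_\nu$, then with probability at least $1-\eta$,*
$$\max_{|J|=K}\|\hat\beta_n^J-\beta^J\|_\infty\leq C_\nu M\sqrt K\,t .$$

*Proof.* The $O(d^2)$ variables $\pi$, $\pi z_j$, $\pi z_jz_k$, $\pi F/M$ and $\pi z_jF/M$ have sub-Gaussian norm at most $C$. For such a variable, the mean of $n$ independent copies deviates from the expectation by more than $\epsilon$ with probability at most $2e^{-cn\epsilon^2}$ (Vershynin, 2018, Section 2.6). With probability at least $1-\eta$, all these deviations are thus at most $Ct$.

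Since $\mathbb E[\pi]\geq h/4$, on this event the weighted empirical covariances satisfy $|\hat V_{jk}-V_{jk}|\leq C_\nu t$ and $|\hat\Gamma_j-\Gamma_j|\leq C_\nu Mt$ for all $j,k$. The ridge penalty adds $1/\sum_i\pi_i\leq C_\nu t$ to the diagonal. For every $J$ we therefore have $(V_{JJ}+E)\hat\beta_n^J=\hat\Gamma_J$, where the entries of $E$ are at most $C_\nu t$ in absolute value. The difference $\Delta:=\hat\beta_n^J-\beta^J$ solves
$$V_{JJ}\Delta=\hat\Gamma_J-\Gamma_J-E\beta^J-E\Delta .$$
The matrix $V_{JJ}^{-1}=A^{-1}(I-\mathbf 1\mathbf 1^\top/(K+\tau))$ has absolute row sums at most $2/A\le C_\nu$. Hence
$$\|\Delta\|_\infty\leq C_\nu t\,\bigl(M+\|\beta^J\|_1+K\|\Delta\|_\infty\bigr).$$
Finally, $A\|\beta^J\|^2\leq(\beta^J)^\top V_{JJ}\beta^J\leq\mathsf{Var}(F)\leq C_\nu M^2$, so $\|\beta^J\|_1\leq C_\nu M\sqrt K$. For $c_\nu$ small enough, the last term is absorbed in the left-hand side. ∎

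*Proof of Corollary 1.* For each $z$, the variable $F(z)$ is standard Gaussian or zero. Thus $Y:=\mathbb E[e^{F(z)^2/4}\mid\lambda]\geq1$ has mean at most $\sqrt2$. By Jensen's inequality,
$$\mathbb E[e^{F(z)^2/(4Y)}\mid\lambda]\leq Y^{1/Y}\leq2 .$$
Apply Proposition 7 conditionally on $\lambda$, with $M=2\sqrt Y=O_{\mathbb P}(1)$ and $\eta=1/d$. Since $\tau$ is bounded, combining it with Eq. (2) bounds the maximum in the statement by $O_{\mathbb P}\bigl(\sqrt{K^3\log d/n}+K\sqrt{\delta\log d}\bigr)$. ∎

## D The study of $J^\star$

In this section we work under the assumptions of Theorem 2, and constants may depend on $\theta$ and on $R:=\sup d\delta$. Set $a_j:=\lambda_j\phi_j$ and $u:=\sqrt{\log d/d}$. On the event $\mathcal G$ of Section C.1,
$$\max_j|a_j|\leq Cu,\qquad\max_j|\beta_j/\kappa-a_j|\leq\varepsilon:=Cu/\sqrt d.\tag{10}$$
Let $J_0$ be the set of indices of the $K$ largest $|a_j|$, and let $T:=\min_{j\in J_0}|a_j|$.

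### D.1 The selected words

**Lemma 3 (The right words are selected).** *With high probability, $T\geq cu$ and $|a_j|\geq T-2\varepsilon$ for all $j\in J^\star$. Moreover, $|J^\star\setminus J_0|=o_{\mathbb P}(K)$.*

*Proof.* Define $N(t):=\sum_j\mathbb P(|a_j|>t)$, and let $t_0$ solve $N(t_0)=K\log d$, which is possible for large $d$. The number of $j$ with $|a_j|>t_0$ has mean $K\log d$ and variance at most $K\log d$. By Chebyshev's inequality, $T\geq t_0$ with high probability.

The words with $\omega_j\geq1/(2d)$ carry at least half of $\sum_j\omega_j=1$, so there are at least $d/(2R)$ of them. Therefore
$$\mathbb P\bigl(|G|>t_0\sqrt{2d}\bigr)\leq2RK\log d/d\leq d^{\theta-1+o(1)},$$
which forces $t_0\geq cu$.

Suppose that $\mathcal G$ holds and $j\in J^\star\setminus J_0$. There is then some $k\in J_0\setminus J^\star$, and $|\beta_j|\geq|\beta_k|$. Eq. (10) gives $|a_j|\geq T-2\varepsilon$. It remains to show that
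$$U:=\#\{j\notin J_0:|a_j|\geq T-2\varepsilon\}$$
is $o_{\mathbb P}(K)$.

Condition on $J_0$ and $(a_k)_{k\in J_0}$, with $T\geq t_0$. The other $a_j$ are independent, each with its original law conditioned on $|a_j|<T$. Put $x_j:=T/\phi_j\geq c\sqrt{\log d}$ and $\chi:=2\varepsilon/T\leq C/\sqrt d$. For large $d$, the conditional mean of $U$ is at most
$$2\sum_j\mathbb P\bigl((1-\chi)x_j\leq|G|<x_j\bigr).$$
If $x_j>\log d$, the $j$th term is at most $\mathbb P(|G|>\frac12\log d)\leq d^{-2}$. If $x_j\leq\log d$, we use the bound $\varphi(t)\leq(1+t)\mathbb P(G>t)$ on the Gaussian density $\varphi$, valid for $t\ge0$. The $j$th term is then at most
$$2\chi x_je^{\chi x_j^2}\varphi(x_j)\leq Cd^{-1/2}(\log d)^2\,\mathbb P(|G|>x_j).$$
Since $N(T)\leq K\log d$, the conditional mean of $U$ is at most $CKd^{-1/2}(\log d)^3+2/d=o(K)$. Markov's inequality concludes. ∎

Given $(|a_j|)_j$, the set $J_0$ is fixed and the signs of the $a_j$ are independent and uniform. Together with Lemma 3, this has two consequences.

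First, if $K\to\infty$, then each sign of $a_j$ is taken by $K/2+o_{\mathbb P}(K)$ words of $J^\star$.

Second, $\sum_{k\in J_0}a_k=O_{\mathbb P}(\sqrt K\,u)$, so Eq. (10) gives $\sum_{k\in J^\star}\beta_k=O_{\mathbb P}(\sqrt K\,u)+o_{\mathbb P}(Ku)$. We also have $\lambda\cdot r_0/(K+\tau)=O_{\mathbb P}(d^{-1/2})=o_{\mathbb P}(u)$. If $K+\tau\to\infty$, Eq. (9) thus yields, uniformly in $j\in J^\star$,
$$\beta_j^{J^\star}=\kappa a_j+\frac{\gamma y}{K+\tau}+o_{\mathbb P}(u).\tag{11}$$

### D.2 Away from the threshold

*Proof of Theorem 2.* (i) If $L\to\infty$, then $K+\tau\to\infty$ and $\gamma y/(K+\tau)=\gamma yu/L=o_{\mathbb P}(u)$. By Lemma 3, $|a_j|\geq cu$ on $J^\star$ with high probability. The claim follows from Eq. (11).

(ii) By Theorem 1, with high probability the wrong signs are exactly those of the words $j\in J^\star$ with $a_jy<0$. If $K\to\infty$, there are $K/2+o_{\mathbb P}(K)$ of them, whatever the sign of $y$.

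If $K$ is fixed, Lemma 3 gives $J^\star=J_0$ with high probability. Let $y':=\sum_{k\notin J_0}a_k$. Since $|y-y'|\leq CKu\to0$ on $\mathcal G$ and $y$ is standard Gaussian, $y$ and $y'$ have the same sign with high probability. Given all the $|a_k|$ and the signs outside $J_0$, the number of $j\in J_0$ with $a_jy'<0$ is exactly $\mathrm{Binomial}(K,1/2)$. ∎

### D.3 At the threshold

*Proof of Theorem 3.* Here $a_j/u=\lambda_j/\sqrt{\log d}$ and $K=d^{1/2+o(1)}$. For fixed $0<t<\sqrt2$, the Gaussian tail estimate and Chebyshev's inequality show that the number of $j$ with $a_j>tu$ is $d^{1-t^2/2+o(1)}$ with high probability. For $t>\sqrt2$, it is zero with high probability. The same holds for $-a_j$. Consequently:

- $\max_ja_j/u$ and $-\min_ja_j/u$ converge to $\sqrt2$ in probability;
- $T/u$ converges to $1$ in probability, as do the mean of the $K$ largest $a_j/u$ and the mean of the $K$ largest $-a_j/u$;
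- for each $\epsilon>0$, only $o_{\mathbb P}(K)$ words have $|a_j|>(1+\epsilon)u$.

Fix $\epsilon>0$. By Section D.1, with high probability all words of $J^\star$ have $|a_j|\geq(1-\epsilon)u$, and $J^\star$ contains words of both signs with $|a_j|\leq(1+\epsilon)u$. Since $\tau$ is bounded, Eq. (11) reads
$$\frac{\beta_j^{J^\star}}{\kappa u}=\frac{a_j}u+\frac yx+o_{\mathbb P}(1).$$
Outside an event of vanishing probability, there is thus no wrong sign when $|y|<(1-2\epsilon)x$, and there is one when $|y|>(1+2\epsilon)x$. Letting $\epsilon\to0$ proves the first limit.

For the second, by symmetry we consider the event $y>0$. Let $S_K$ be the sum of the $K$ largest $\beta_k$. By Proposition 1, for all $|J|=K$ and $j\in J$,
$$\beta^J_j\geq\min_k\beta_k+\frac{B-S_K}{K+\tau}.$$
This bound is attained up to $2\|\beta\|_\infty/K=o_{\mathbb P}(u)$ when $j$ is the word with the smallest coefficient and the rest of $J$ holds the $K-1$ largest. Using Eq. (10) and $B=\gamma y+o_{\mathbb P}(1)$, we obtain
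$$\min_{|J|=K}\ \min_{j\in J}\ \frac{\beta^J_j}{\kappa u}=-\sqrt2+\frac yx-1+o_{\mathbb P}(1).$$
Since $y$ is standard Gaussian, the second limit follows. ∎

## E Other models

### E.1 Decision trees

*Proof of Proposition 4.* For $j\in J^\star$, the second term of Eq. (1) is at most $|\beta_j|(d-K)/(K+\tau)$ in absolute value. This proves (i).

For (ii), take $F(z)=-\sum_{j\leq K}z_j+b\sum_{k>K}z_k$ with $0<b<1$. Then $J^\star=\{1,\dots,K\}$, and on this set
$$\beta_j=-1,\qquad\beta_j^{J^\star}=-1+b\,\frac{d-K}{K+\tau}.$$
If $d>2K+\tau$, the last quantity is positive for $b$ close to $1$. If $d>3K+2\tau$, it equals $1$ for $b=2(K+\tau)/(d-K)<1$. ∎

*Proof of Proposition 5.* At least one word is always deleted, so $F=1$ exactly when all deleted words lie in $\{1,\dots,K\}$. Let $P:=\mathsf E[F]>0$ and $\bar s:=\mathsf E[s\mid F=1]$. Given $F=1$, the weighted probability of $s\in\{1,\dots,K\}$ is proportional to $\pi\binom Ks/\binom ds$. Hence $\bar s\to1$, and $P$ is of order $d^{-2}$. By symmetry,
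$$\Gamma_j=P\,(\mathsf Eq-\bar s/K)\quad(j\leq K),\qquad\Gamma_k=P\,\mathsf Eq\quad(k>K).$$
For $J=\{1,\dots,K\}$ and large $d$, the vector $\Gamma_J$ is a positive multiple of $\mathbf 1$. So is $\beta^J=V_{JJ}^{-1}\Gamma_J$.

By symmetry again, $\beta$ takes one value $\beta_-$ on $J$ and one value $\beta_+$ outside $J$. Eq. (6) gives $\beta_+-\beta_-=P\bar s/(KA)$ and $B=O(P)$. Thus $d\beta_+=B+K(\beta_+-\beta_-)=O(P)$, so that
$$\beta_+=O(P/d),\qquad\beta_-=-(1+o(1))\frac P{KA}.$$
For large $d$, we conclude that $\beta_-<0$ and $J^\star=J$. ∎

### E.2 Lipschitz and logistic models

*Proof of Proposition 6.* By Eqs. (5) and (6), $(K+\tau)\mu_K=(1+\tau/d)B$. Proposition 1 can therefore be written
$$(K+\tau)(\beta_j^J-\mu_K)=\sum_{k\in J}(\beta_j-\beta_k)+\tau\Bigl(\beta_j-\frac Bd\Bigr).$$
Hence $|\beta^J_j-\mu_K|\leq\max_{k}|\beta_j-\beta_k|$. Lemma 2 gives
$$\mathsf E_{jk}\|\Phi(z)-\Phi(z')\|\leq\kappa\sqrt{2\delta}+C\delta\leq C\sqrt\delta .$$
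Under $\mathsf E_{jk}$, both $\Phi(z)$ and $\Phi(z')$ are unit vectors, so Eq. (7) proves the first claim. In the random case, Eq. (7) and the triangle inequality give $\|\beta_j-\beta_k\|_{\psi_2}\leq C\Lambda\sqrt\delta$. A union bound over the pairs $(j,k)$ concludes. ∎

*Proof of Corollary 2.* Let $\sigma$ be the logistic function and $y:=\lambda\cdot\phi$. The second part of Proposition 6 applies with $\Lambda=C$, so all coefficients are within $o_{\mathbb P}(1)$ of $\mu_K$. Moreover, $\mu_K$ equals $H:=\mathsf{Cov}(p,F)$ times a factor with a positive limit. It suffices to show that $H=H_\infty(y)+o_{\mathbb P}(1)$ for a fixed function $H_\infty$ such that $yH_\infty(y)>0$ when $y\neq0$.

*Conditional mean.* Set $m(t,y):=\mathbb E_G[\sigma(\sqrt t\,y+\sqrt{1-t}\,G)]$, a bounded continuous function. Since $\Phi(z)\cdot\phi=\sqrt W$, averaging over $\lambda$ for fixed $z$ gives $\mathbb E[F(z)\mid y]=m(W,y)$. For $z=0$, both sides equal $1/2$. By Eq. (4), $W-p\to0$ in probability. Thus, for each $y$,
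$$\mathbb E[H\mid y]\longrightarrow H_\infty(y):=\mathrm{Cov}\bigl(p_\infty,m(p_\infty,y)\bigr),$$
where $p_\infty$ follows the limiting weighted law of $p$.

*Conditional variance.* Let $\tilde z$ be an independent copy of $z$, with $\tilde p$ and $\tilde W$ defined accordingly. If both are non-zero, the variables $\lambda\cdot\Phi(z)$ and $\lambda\cdot\Phi(\tilde z)$ are jointly Gaussian given $y$, with covariance
$$\rho:=\frac{\sum_j\omega_jz_j\tilde z_j-W\tilde W}{\sqrt{W\tilde W}}\in[-1,1].$$
Otherwise we set $\rho:=0$. Given $z$ and $\tilde p$, the sum $\sum_j\omega_jz_j\tilde z_j$ has mean $W\tilde p$ and variance at most $\delta$. Since $p_\infty$ has no atom at $0$, it follows that $\rho\to0$ in probability.

For jointly Gaussian $X$ and $X'$, Gaussian integration by parts gives $|\mathrm{Cov}(\sigma(X),\sigma(X'))|\leq\|\sigma'\|_\infty^2|\mathrm{Cov}(X,X')|$. Expanding the variance of $H=\mathsf E[(p-\mathsf Ep)F]$, we get $\mathrm{Var}(H\mid y)\leq\mathsf E|\rho|\to0$.

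*Sign.* Let $y>0$ and $0<t<1$, and put $X:=\sqrt t\,y+\sqrt{1-t}\,G$. Then
$$\partial_tm(t,y)=\frac y{2\sqrt t}\,\mathbb E[\sigma'(X)]-\frac12\,\mathbb E[\sigma''(X)].$$
The first term is positive. The function $\sigma''$ is odd and negative on $(0,\infty)$, and $X$ is Gaussian with positive mean, so $\mathbb E[\sigma''(X)]<0$. Thus $m(\cdot,y)$ is strictly increasing and $H_\infty(y)>0$. The case $y<0$ follows from $m(t,-y)=1-m(t,y)$. ∎
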